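# Existence thresholds in weighted shape optimization: sharp regularity and prescribed sets of exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the functional $p^\alpha/\mathcal A$ of Désidéri and Zolésio, in which $p$ and $\mathcal A$ are the weighted length and area of a graph with fixed endpoints. We determine the sets of exponents $\alpha>1$ for which it can have a minimizer in $H^2$. For positive weights of class $\mathcal C^1$, they are exactly the open subsets of $(1,\infty)$ containing a half-line. Given a concave modulus of continuity $\mu$, the set is a half-line for all weights of class $\mathcal C^{1,\mu}$ if and only if $\int_0^1dt/\sqrt{t\mu(t)}=\infty$. When this integral converges, every open set with finitely many components that contains a half-line already occurs in $\mathcal C^{1,\mu}$. In our examples, the excluded exponents admit no absolutely continuous minimizer either. In this stronger sense, no single modulus suffices for all the sets. We also show that, for every weight, the functional is convex only when $\alpha\ge2$.

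**Keywords:** shape optimization, calculus of variations, inverse problems, prescribed curvature, nonexistence of minimizers.

## 1. Motivation

Désidéri and Zolésio (2005) introduced the ratio $p^\alpha/\mathcal A$ as a model for airfoil design. From a unimodal target arc, they compute an exponent $\alpha>1$ and a weight, stated to be of class $\mathcal C^1$, for which the arc is the minimizer. Their Theorem 3.4 asserts that existence is then governed by a threshold $\alpha_0$: there is an optimal arc for $\alpha>\alpha_0$ and none for $\alpha<\alpha_0$. The smoothness required of the weight is left unspecified there, and the proof yields a function of bounded variation, which may have jumps. We find the exact regularity under which the threshold exists (Theorem 3.2 and Corollary 4.1), and show that for $\mathcal C^1$ weights the pattern of existence and nonexistence can be prescribed (Theorem 4.1).

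The local mechanism that creates a jump is known. Giaquinta, Modica and Souček (1979) gave a weighted length functional, with a coefficient only logarithmically worse than $\mathcal C^{1,1}$, whose minimizer jumps. Fußangel, Priyasad and Stephan (2024) give examples with Hölder weights for other integrands. The closest work is that of López-Gómez and Omari (2020, 2021) on a curvature equation with Neumann conditions. They relate the formation of a jump along a branch of solutions to the integrability of an inverse square root at a fixed point of the interval. We use the same kind of test. Our question is the global one: which sets of parameters can carry a jump? In our construction the location of the jump moves with $\alpha$, and the outcome of the test is prescribed for all exponents at once.

Two other ideas are borrowed. One is the dual formulation of nonparametric area problems (Ekeland and Temam, 1976). The other is the correspondence between exponent and curvature, studied for unweighted planar sets by Caroccia and Saracco (2022).

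## 2. Variational problem and dual formulation

A *weight* is a positive continuous function $\omega$ on $[0,1]$. Taking the abscissa as the parameter, we set, for $\alpha>1$,

$$
p(y)=\int_0^1\sqrt{1+y'^2}\,\omega\,dx,\qquad \mathcal A(y)=\int_0^1y\,\omega\,dx,\qquad \mathcal J_\alpha=\frac{p^\alpha}{\mathcal A}.
$$

We use two classes of arcs:

$$
X=\{y\in W^{1,1}_0(0,1):\ y\ge0,\ y\not\equiv0\},\qquad K=X\cap H^2(0,1).
$$

The class $K$ is that of Désidéri and Zolésio, while $X$ also allows vertical tangents. Let $E(\omega)$ and $E_X(\omega)$ be the sets of $\alpha>1$ for which $\mathcal J_\alpha$ attains its infimum on $K$ and on $X$, respectively. Since $K$ is dense in $X$, we have $E\subset E_X$.

**DEFINITION 2.1** *A set $U\subset(1,\infty)$ is* eligible *if it is open and contains a half-line. A weight* realizes *$U$ if $E(\omega)=E_X(\omega)=U$.*

A *modulus* is a continuous, concave, nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $\omega\in\mathcal C^{1,\mu}$ if $|\omega'(x_1)-\omega'(x_2)|\le\mathrm{const}\cdot\mu(|x_1-x_2|)$. The dividing condition will be

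$$
\boxed{\int_0^1\frac{dt}{\sqrt{t\,\mu(t)}}=\infty .}\tag{1}
$$

Introduce the variable $w$ by $dw=\omega\,dx$, with range $I=[w_-,w_+]$, and put $f(w)=\omega(x)$. A dot denotes $d/dw$. Then

$$
p=\int_I\sqrt{1+f^2\dot y^2}\,dw,\qquad \mathcal A=\int_Iy\,dw .
$$

Conversely, any positive continuous $f$ on a compact interval comes from a weight on a chord of length $\int dw/f$. A dilation of the plane makes this length $1$ and multiplies $\mathcal J_\alpha$ by a constant. Since $\omega'=f\dot f$, the functions $f$ and $\omega$ belong simultaneously to $\mathcal C^1$, or to $\mathcal C^{1,\mu}$, and the change of variable then preserves $H^2$. We may therefore work with $f$.

Let $D$ be the compact convex set of affine functions $\ell(w)=a-Cw$ such that $|\ell|\le f$ on $I$. A *contact point* of $\ell$ is a point where $|\ell|=f$. The interior of $D$ consists of the functions with no contact point. Define

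$$
\boxed{\Phi(\ell)=\int_I\sqrt{1-\ell^2/f^2}\,dw,\qquad v_\ell=\frac{\ell}{f\sqrt{f^2-\ell^2}} .}\tag{2}
$$

The function $\Phi$ is continuous and strictly concave on $D$. At each $w$, the value $v_\ell(w)$ is a strictly increasing function of $\ell(w)$.

By strict concavity of its logarithm, $C\,\Phi(\ell)^{\alpha-1}$ has a unique maximizer $\ell_\alpha=a_\alpha-C_\alpha w$ on $D$. We write $\Phi_\alpha$ and $v_\alpha$ for the corresponding quantities; $C_\alpha$ and $\Phi_\alpha$ are positive. We also put $C_1=\max_DC$ and $C_\infty=0$. The reflection that replaces $f(w)$ by $f(-w)$ and $\ell(w)$ by $-\ell(-w)$ exchanges contact with $f$ and contact with $-f$.

**LEMMA 2.1**

1. *$C_\alpha$ is nonincreasing on $[1,\infty]$, and $\Phi_\alpha$ is nondecreasing on $(1,\infty)$. For $\alpha,\beta\in(1,\infty)$, the equality $C_\alpha=C_\beta$ implies $\ell_\alpha=\ell_\beta$.*
2. *For fixed $I$, $C_\alpha$ is jointly continuous in $\alpha\in[1,\infty]$ and in $f$, for the uniform norm. Moreover $\ell_\alpha$ is continuous on $(1,\infty)$ and tends to $0$ as $\alpha\to\infty$.*
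3. *For $\alpha\in(1,\infty)$,*

$$
\int_I\ell_\alpha v_\alpha\,dw\le\frac{\Phi_\alpha}{\alpha-1},\qquad \int_I\frac{f\,dw}{\sqrt{f^2-\ell_\alpha^2}}\le\frac{\alpha\,\Phi_\alpha}{\alpha-1}.\tag{3}
$$

*In particular, $v_\alpha$ and $(f\pm\ell_\alpha)^{-1/2}$ are integrable.*

*Proof.* For $1<\alpha<\beta<\infty$, optimality gives

$$
C_\alpha\Phi_\alpha^{\alpha-1}\ge C_\beta\Phi_\beta^{\alpha-1},\qquad C_\beta\Phi_\beta^{\beta-1}\ge C_\alpha\Phi_\alpha^{\beta-1}.
$$

Multiplying yields $\Phi_\beta\ge\Phi_\alpha$, and then $C_\beta\le C_\alpha$. For given $C$, only one value of $a$ maximizes $\Phi$. This proves the first assertion.

For the second, put $t=1/\alpha\in[0,1]$. With the convention $0^0=1$, every maximizer of $C^t\Phi^{1-t}$ on $D\cap\{C\ge0\}$ has $C=C_\alpha$, and for $t=0$ the maximizer is $\ell=0$. Let $f_k\to f$ and $t_k\to t$, and let $\ell$ be a limit point of corresponding maximizers. The expression $C^t\Phi^{1-t}$ is upper semicontinuous in $(C,\Phi,t)$, and continuous where $C,\Phi>0$. Every interior point of $D$ with $C>0$ is a competitor for large $k$. These points are dense in $D\cap\{C\ge0\}$, so $\ell$ is a maximizer for $(f,t)$.

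Finally, $\log t+(\alpha-1)\log\Phi(t\ell_\alpha)$ is concave on $(0,1]$ and largest at $t=1$. Its derivative on $(0,1)$ is therefore nonnegative:

$$
(\alpha-1)\int_I t\ell_\alpha\,v_{t\ell_\alpha}\,dw\le\Phi(t\ell_\alpha).
$$

Monotone convergence gives the first inequality in (3). Adding $\Phi_\alpha$ to both sides gives the second. ■

If $\ell_\alpha$ has no contact point, differentiation in $a$ and $C$ gives

$$
\int_Iv_\alpha\,dw=0,\qquad \Phi_\alpha=-(\alpha-1)\,C_\alpha\int_Iw\,v_\alpha\,dw.\tag{4}
$$

**LEMMA 2.2** *A function $y\in X$ minimizes $\mathcal J_\alpha$ if and only if*

$$
\dot y=v_\alpha\ \text{ a.e.},\qquad \Phi_\alpha=(\alpha-1)\,C_\alpha\,\mathcal A(y).\tag{5}
$$

*If $f\in\mathcal C^1$, then $\alpha\in E$ if and only if $\ell_\alpha$ has no contact point, and the minimizer is then of class $\mathcal C^2$.*

*Proof.* Let $y\in X$, and let $\ell\in D$ have $C>0$. By the Cauchy–Schwarz inequality,

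$$
\sqrt{1+f^2\dot y^2}\ge\sqrt{1-\ell^2/f^2}+\ell\dot y .
$$

Thus $p\ge\Phi+C\mathcal A$, with equality exactly when $\dot y=v_\ell$ a.e. The weighted inequality of arithmetic and geometric means now gives

$$
\mathcal J_\alpha(y)\ge\frac{\alpha^\alpha}{(\alpha-1)^{\alpha-1}}\,C\,\Phi(\ell)^{\alpha-1},\tag{6}
$$

with equality exactly when, in addition, $\Phi=(\alpha-1)C\mathcal A$. Hence (5) is sufficient.

Conversely, let $y$ be a minimizer. Replacing a competitor by its absolute value preserves $p$ and does not decrease $\mathcal A$, so the first variation at $y$ vanishes in all directions. This says that $f^2\dot y/\sqrt{1+f^2\dot y^2}$ agrees a.e. with an affine function $\ell=a-Cw$, where $C=p/(\alpha\mathcal A)$. Then $\ell\in D$, $\dot y=v_\ell$, and $\alpha C\mathcal A=p=\Phi+C\mathcal A$. Equality holds in (6), so $\ell=\ell_\alpha$ and (5) follows.

Let $f\in\mathcal C^1$. If the minimizer lies in $H^2$, then $v_\alpha$ is bounded and there is no contact. If there is no contact, (4) shows that $y=\int_{w_-}^wv_\alpha$ vanishes at both ends and satisfies (5). It is of class $\mathcal C^2$, and it is nonnegative because $v_\alpha$ changes sign once, from positive to negative. ■

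Together with Lemma 2.1, this gives the following

**COROLLARY 2.1** *For every weight of class $\mathcal C^1$, the set $E(\omega)$ is eligible.*

We also need the counterpart of (4) when contact occurs.

**LEMMA 2.3** *Suppose that $\ell_\alpha>-f$ on $I$, and that the set $\{\ell_\alpha=f\}$ is nonempty, with convex hull $[s_1,s_2]$. Then*

$$
j_\alpha:=-\int_Iv_\alpha\,dw\ge0 .
$$

*For $\beta\in(1,\infty)$, one has $\ell_\beta=\ell_\alpha$ if and only if*

$$
\frac{\Phi_\alpha}{(\beta-1)C_\alpha}=\int_I(s-w)\,v_\alpha\,dw\quad\text{for some }s\in[s_1,s_2].\tag{7}
$$

*If $j_\alpha=0$, then $\alpha\in E_X$.*

*Proof.* For $h\in D-\ell_\alpha$, the one-sided derivative of $\Phi$ at $\ell_\alpha$ in the direction $h$ is $-\int v_\alpha h$. This follows from (3) and the monotone convergence of the difference quotients. By concavity, $\ell_\beta=\ell_\alpha$ exactly when the linear form

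$$
\Lambda(h)=-\frac{\Phi_\alpha}{(\beta-1)C_\alpha}\,\dot h-\int_Iv_\alpha h\,dw
$$

is nonpositive on $D-\ell_\alpha$.

The closed cone generated by $D-\ell_\alpha$ is $\{h:\ h(s_1)\le0,\ h(s_2)\le0\}$. Indeed, these inequalities are necessary, and when both are strict, $\ell_\alpha+th\in D$ for small $t>0$ by compactness. The condition on $\Lambda$ therefore means that $\Lambda(h)=j\,h(s)$ for some $j\ge0$ and $s\in[s_1,s_2]$. On the basis $1,\ s-w$ of the affine functions, this identity reads $j=j_\alpha$ and (7). The case $\beta=\alpha$ shows that $j_\alpha\ge0$.

If $j_\alpha=0$, the primitive of $v_\alpha$ belongs to $X$ and satisfies (5). ■

Geometrically, $j_\alpha$ is the height of the vertical segment that must be inserted at $s$ for the arc to join its endpoints.

## 3. Convexity and the threshold

### 3.1. Convexity of the functional and of its powers

Désidéri and Zolésio prove strict convexity for $\alpha\ge2$, and their appendix leaves the range $1<\alpha<2$ open. It can be settled directly.

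For $k=1/(\alpha-1)$ we have $\mathcal J_\alpha^k=\mathcal A\,(p/\mathcal A)^{k+1}$. The right-hand side is the perspective of a convex power, hence jointly convex in $(p,\mathcal A)$, and it increases strictly with $p$. Since $p$ is strictly convex and $\mathcal A$ is linear, $\mathcal J_\alpha^k$ is strictly convex, and so are all higher powers of $\mathcal J_\alpha$.

On the other hand, $\mathcal J_\alpha(\lambda y)\sim\mathrm{const}\cdot\lambda^{\alpha-1}$ as $\lambda\to\infty$, as in their Theorem 5.2. If $0<k(\alpha-1)<1$, the function $\mathcal J_\alpha(\lambda y)^k$ tends to infinity and is $o(\lambda)$, which is impossible for a convex function. We have proved the following

**THEOREM 3.1** *For every weight, every $\alpha>1$ and every $k>0$, the functional $\mathcal J_\alpha^k$ is convex on $K$ if and only if $k(\alpha-1)\ge1$. In particular, $\mathcal J_\alpha$ is convex if and only if $\alpha\ge2$.*

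### 3.2. Existence as $\alpha$ increases

We first show that raising the exponent cannot create contact at an endpoint.

**LEMMA 3.1** *If $\alpha\in E_X$ and $\alpha<\beta<\infty$, then $|\ell_\beta|<f$ at both ends of $I$.*

*Proof.* By (4) and Lemma 2.3, the inequality $\ell_\beta>-f$ on $I$ implies $\int v_\beta\le0$. By reflection, $\ell_\beta<f$ on $I$ implies $\int v_\beta\ge0$. In particular $\ell_\beta(w_-)>0>\ell_\beta(w_+)$.

By (5), $\int\ell_\alpha v_\alpha=\Phi_\alpha/(\alpha-1)$. Comparison with (3) for $\beta$ shows that $\ell_\beta\ne\ell_\alpha$. Hence $C_\beta<C_\alpha$.

Suppose that $\ell_\beta(w_-)\ge\ell_\alpha(w_-)$. Then $\ell_\beta>\ell_\alpha$ on $(w_-,w_+]$. It follows that $\ell_\beta>-f$ on $I$ and $\int v_\beta>\int v_\alpha=0$, a contradiction. Thus

$$
0<\ell_\beta(w_-)<\ell_\alpha(w_-)\le f(w_-).
$$

Reflection gives the result at $w_+$. ■

Now let $f\in\mathcal C^{1,\mu}$. Near an interior contact point $s$, the nonnegative function $f-|\ell_\beta|$ vanishes at $s$ together with its derivative, so it is $O(|w-s|\,\mu(|w-s|))$. Under (1), this contradicts (3). Therefore $\alpha\in E_X$ and $\beta>\alpha$ imply $\beta\in E$. Since $E$ is open and nonempty, we obtain the following

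**THEOREM 3.2 (Threshold)** *Let $\mu$ satisfy (1), and let $\omega$ be a weight of class $\mathcal C^{1,\mu}$. There is $\alpha_0\in[1,\infty)$ such that $E(\omega)=(\alpha_0,\infty)$ and $E_X(\omega)\subset[\alpha_0,\infty)$.*

This covers all weights of class $\mathcal C^{1,1}$, as well as moduli equal to $t\log^2(1/t)$ near $0$.

## 4. General case; inverse problem for the set of exponents

We now prescribe the set of exponents and look for the weight.

**THEOREM 4.1 (Prescribed exponents)** *Every eligible set $U$ is realized by a weight of class $\mathcal C^1$. If $U$ has finitely many components, and $\mu$ is any modulus for which (1) fails, the weight can be taken in $\mathcal C^{1,\mu}$.*

The function $f$ will consist of a *nose* and a long explicit *tail*. The tail reduces existence to an integral test on the nose, depending only on $C_\alpha$. The nose is built so that the outcome of this test follows the sign of an arbitrary function $\sigma(C)$. Since $C_\alpha$ itself depends on the nose, $\sigma$ is finally selected by a fixed point argument.

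### 4.1. The tail

Let $I=[-5,R]$ with $R\ge8$. Let $f$ be continuous, with

$$
f\ge1\ \text{ on }[-5,0],\qquad f(w)=1+w^2\ \text{ on }[0,R].\tag{8}
$$

Evaluation at $w=0$ and $w=\sqrt2$ shows that every $\ell\in D$ satisfies $|a|\le1$ and $C\le2\sqrt2$. Define

$$
b(C)=\min_{[-5,0]}(f+Cw),\qquad \boxed{T(C)=\int_{-5}^0\frac{dw}{\sqrt{f+Cw-b(C)}}\in(0,\infty].}
$$

Every $\ell\in D$ has $a\le b(C)$.

**LEMMA 4.1** *Assume (8), and let $1<\alpha<\infty$.*

1. *One has $\ell_\alpha>-f$ on $I$, and $\ell_\alpha<f$ on $(0,R]$.*
2. *If $T(C_\alpha)=\infty$, then $\ell_\alpha$ has no contact point.*
3. *If $T(C_\alpha)\le M$ and $R\ge8+2\alpha(39M+71)$, then $\alpha\notin E_X$.*

*Proof.* We omit the subscript $\alpha$. On $(0,R]$ we have $\ell<1<f$. On the nose, $f+\ell\ge1+a$, while on the tail

$$
f+\ell=(w-C/2)^2+1+a-C^2/4 .
$$

The minimum of $f+\ell$ is thus attained at $C/2$. It is positive because $(f+\ell)^{-1/2}$ is integrable. This proves the first assertion.

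If $T(C)=\infty$, the integrability of $(f-\ell)^{-1/2}$ forces $a<b(C)$. This proves the second.

For the third, suppose that $y\in X$ is a minimizer, so that $\dot y=v$. On the nose, $v^+\le(f-\ell)^{-1/2}$, whose integral is at most $M$. At points of the tail where $\ell>0$, we have $\ell\le1$, $f+\ell\ge1$ and $f-\ell\ge Cw$. Consequently

$$
\max y\le M+\int_0^\infty\frac{dw}{(1+w^2)\sqrt{Cw}}\le M+\frac3{\sqrt C}.
$$

For $w\ge8$ we have $|\ell|\le4w\le f/2$, so $|v|\le5w^{-3}$. Since $y(R)=0$, it follows that $y\le\frac52w^{-2}$ there, and $\int_8^Ry\le1$. Using $C\le3$, we get

$$
C\mathcal A\le C\,(13\max y+1)\le39M+71 .
$$

But $\Phi\ge(R-8)/2\ge\alpha(39M+71)$, which contradicts (5). ■

### 4.2. A family of noses

Fix a modulus $\mu$ for which (1) fails. For the first assertion of Theorem 4.1, $\mu(t)=\sqrt t$ will do. Replacing $\mu(t)$ by $\mu(t)+t$ changes neither the class $\mathcal C^{1,\mu}$ nor the failure of (1). We may thus assume that $\mu$ has a convex inverse $m$, with $m(t)\le t$. Put

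$$
\theta(t)=\frac{m(t)}t,\qquad \theta(0)=0,\qquad G=\int_0^1\frac{dt}{\sqrt{t\mu(t)}}<\infty .
$$

The function $\theta$ is nondecreasing and at most $1$. By Fubini's theorem,

$$
\int_0^1\sqrt{\theta(t)}\,\frac{dt}t=\int_0^1t^{-3/2}\int_0^{m(t)}\frac{ds}{2\sqrt s}\,dt\le\int_0^{m(1)}\frac{ds}{\sqrt{s\mu(s)}}\le G .
$$

Hence $\theta$ is continuous at $0$ as well, and

$$
\sum_{n\ge1}\sqrt{\theta(2^{-n})}<\infty.\tag{9}
$$

Let $\mathcal S$ be the set of $1$-Lipschitz functions $\sigma:[0,3]\to[-3,3]$. It is convex, and compact for the uniform norm. We write $\sigma^\pm=\max(\pm\sigma,0)$.

A *node* is a number $q=k2^{-n}\in(0,3)$ with $k$ odd and $n\ge1$. Its *size* is $\rho_q=2^{-n}$. There are $3/(2\rho)$ nodes of size $\rho$, spaced $2\rho$ apart. To $\sigma\in\mathcal S$ we associate the following measure on $[0,8]$:

$$
\boxed{\begin{aligned}
\nu&=\theta(\sigma^+(c))\,\mathbf 1_{[0,3]}\,dc+\sum_qL_q\,\delta_q+\mathbf 1_{(3,8]}\,dc,\\
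L_q&=\min\bigl(\rho_q,\sigma^-(q)\bigr)\,\bigl(\theta(\rho_q)-\theta(\rho_q/2)\bigr).
\end{aligned}}\tag{10}
$$

Summing over the sizes, the atoms have total mass at most $3/2$. Thus $\nu([0,3])<5\le\nu([0,8])$. For $w\in[-5,0]$, define

$$
\kappa(w)=\min\{c\ge0:\ \nu([0,c])\ge-w\},\qquad g(w)=1+\int_w^0\kappa .
$$

The function $\kappa$ is nonincreasing, so $g$ is convex. The image of Lebesgue measure under $\kappa$ agrees with $\nu$ on $[0,3]$. Moreover

$$
\nu\bigl((\kappa(w_2),\kappa(w_1))\bigr)\le w_2-w_1\qquad(w_1<w_2).\tag{11}
$$

Each node corresponds to an interval $I_q=[-\nu([0,q]),-\nu([0,q))]$ of length $L_q$, on which $g$ is affine with slope $-q$. These intervals have disjoint interiors.

We add a bump on each of them. Let $B$ vanish outside the interiors of the $I_q$. On $I_q$, let $\dot B=\pm\mu(d)$, where $d$ is the distance to the set formed by the two ends and the midpoint. The sign is $+$ on the left half and $-$ on the right half. Subadditivity of $\mu$ shows that $B\in\mathcal C^1$, with

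$$
|\dot B(w_1)-\dot B(w_2)|\le2\mu(|w_1-w_2|),\qquad B(0)=\dot B(0)=0.\tag{12}
$$

At a point of $I_q$ whose distance to the nearest end is $t$, concavity of $\mu$ gives

$$
B\ge\int_0^{t/2}\mu\ge\frac{t\mu(t)}8.\tag{13}
$$

Finally, let $f_\sigma=g+B$ on $[-5,0]$ and $f_\sigma=1+w^2$ on $[0,R]$. This function satisfies (8).

**LEMMA 4.2** *The map $\sigma\mapsto f_\sigma$ is continuous for the uniform norms. There is a constant $M$, depending only on $\mu$, such that for all $\sigma\in\mathcal S$ and $0<C\le2\sqrt2$,*

$$
\sigma(C)>0\ \Longrightarrow\ T(C)=\infty,\qquad\quad \sigma(C)\le0\ \Longrightarrow\ T(C)\le M .
$$

*Proof.* If $\sigma_k\to\sigma$, then $\nu_k\to\nu$ in total variation, by dominated convergence. Since

$$
\int_{-5}^0|\kappa_k-\kappa|\,dw\le\int_0^8\bigl|\nu_k([0,c])-\nu([0,c])\bigr|\,dc,
$$

the functions $g_k$ converge uniformly to $g$. The ends of each $I_q$ converge, so each bump converges uniformly. The bumps do not overlap and have height at most $\rho_q\mu(\rho_q)$. Hence $B_k\to B$ uniformly.

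Now fix $\sigma$ and $C$, and put $F=g+Cw-\min(g+Cw)$. This function is convex, satisfies $\dot F=C-\kappa$ a.e., and vanishes at $w_C=-\nu([0,C])$. Since $B\ge0$ and $B(w_C)=0$, we have

$$
f_\sigma+Cw-b(C)=F+B\quad\text{on }[-5,0].\tag{14}
$$

Suppose that $\sigma(C)>0$. Near $C$, the measure $\nu$ has no atoms and has a positive continuous density. Near $w_C$, therefore, $B=0$ and $\kappa$ is Lipschitz, with $\kappa(w_C)=C$. Thus $F+B=O((w-w_C)^2)$, and $T(C)=\infty$.

Suppose that $\sigma(C)\le0$. Call a node *near* if $L_q>0$ and $|q-C|<\rho_q/2$. We estimate the integral first outside, and then on, the intervals of the near nodes.

Let $\Omega$ be the complement of these intervals in $[-5,0]$. An atom at $C$ would be a near node, so $\kappa\ne C$ a.e. on $\Omega$. For $t=8,4,2,1,\frac12,\dots$, put

$$
\Omega_t=\{w\in\Omega:\ t/2<|\kappa(w)-C|\le t\}.
$$

On each side of $w_C$, the function $F$ is monotone, and $F(w)$ is at least $t/2$ times the measure of the part of $\Omega_t$ between $w_C$ and $w$. Hence

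$$
\int_{\Omega_t}\frac{dw}{\sqrt F}\le2\int_0^{|\Omega_t|}\frac{ds}{\sqrt{ts/2}}=4\sqrt{\frac{2|\Omega_t|}t}.\tag{15}
$$

Let $t\le1/8$, so that $C+t<3$. Within distance $t$ of $C$ we have $\sigma^+\le t$, so the density in (10) contributes at most $2t\theta(t)$ to $|\Omega_t|$. An atom in this range that is not near has size $\rho\le2t$. There are at most $t/\rho+1\le3t/\rho$ nodes of each such size in the range. Summing over sizes,

$$
|\Omega_t|\le2t\theta(t)+3t\sum_{\rho\le2t}\bigl(\theta(\rho)-\theta(\rho/2)\bigr)\le5t\,\theta(2t).
$$

For the six larger values of $t$, we use $|\Omega_t|\le5$. By (9) and (15), $\int_\Omega F^{-1/2}$ is bounded in terms of $\mu$ alone.

There is at most one near node of each size. List the near nodes as $q_1,q_2,\dots$, with sizes $\rho_1>\rho_2>\cdots$, and put $d_i=|q_i-C|$. If $q_i$ is not the last one, then $q_i$ and $q_{i+1}$ are distinct multiples of $\rho_{i+1}$. Hence

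$$
d_i\ge\rho_{i+1}-d_{i+1}\ge\rho_{i+1}/2 .
$$

The interval $I_{q_i}$ has length at most $m(\rho_i)\le1$. On it, $F$ is nonnegative and affine with slope $\pm d_i$. With (13), this gives

$$
\begin{aligned}
\int_{I_{q_i}}\frac{dw}{\sqrt{F+B}}&\le2\int_0^{m(\rho_i)}\frac{dt}{\sqrt{d_it+t\mu(t)/8}}\\
&\le4\sqrt{2\theta(\rho_{i+1})}+6\int_{m(\rho_{i+1})}^{m(\rho_i)}\frac{dt}{\sqrt{t\mu(t)}} .
\end{aligned}
$$

The first terms are summable by (9), and the second terms sum to at most $6G$. The last near node, if there is one, contributes at most $6G$. This bounds $T(C)$. ■

### 4.3. Selection of the nose

*Proof of Theorem 4.1.* Choose $\bar\alpha>1$ with $(\bar\alpha,\infty)\subset U$. Take $M$ from Lemma 4.2 and fix

$$
R=8+2\bar\alpha(39M+71).
$$

For $\sigma\in\mathcal S$, compute $C_\alpha$ from $f_\sigma$, and define

$$
P=\{C_\alpha:\ \alpha\in[1,\infty]\setminus U\},\qquad Q=\{C_\alpha:\ \alpha\in U\}\cup(C_1,3].
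$$

Both sets are nonempty, $P$ is compact, and $P\cup Q=[0,3]$. Put

$$
\boxed{\Psi(\sigma)=\tfrac12\bigl(\operatorname{dist}(\cdot,P)-\operatorname{dist}(\cdot,Q)\bigr).}\tag{16}
$$

Then $\Psi$ maps $\mathcal S$ into itself. By Lemmas 2.1 and 4.2, $C_\alpha$ is continuous, hence uniformly continuous, on $\mathcal S\times[1,\infty]$. It follows that $\Psi$ is continuous. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. We fix $\sigma=\Psi(\sigma)$ and write $f=f_\sigma$.

*The sets $P$ and $Q$ are disjoint.* Otherwise $C=C_\alpha\in P$ for some $\alpha\in U$. Then $\sigma(C)=0$, so $\nu$ has no atom at $C$. Thus $\dot F\ne0$ a.e., and the convex function $F$ vanishes only at $w_C$. By (14) and Lemma 4.1, $\ell_\alpha$ has at most one contact point, and $\ell_\alpha>-f$.

In this situation, (4) or (7) determines the exponent from $\ell_\alpha$. By Lemma 2.1, no $\beta\ne\alpha$ in $(1,\infty)$ has $C_\beta=C$. By monotonicity, neither does $\beta=1$ or $\beta=\infty$. This contradicts $C\in P$.

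Therefore $\sigma\le0$ on $P$ and $\sigma>0$ on $Q=[0,3]\setminus P$. Moreover,

$$
|\sigma|=\tfrac12\operatorname{dist}(\cdot,\Gamma),\tag{17}
$$

where $\Gamma$ is the boundary of $P$ relative to $[0,3]$. The set $\Gamma$ is closed and nowhere dense.

*The function $f$ has the required regularity.* We claim that

$$
\nu(V)\ge m(r/8)\tag{18}
$$

for every open interval $V\subset[0,3]$ of length $r$ on which $|\sigma|\ge r$. If $\sigma>0$ on $V$, then $\nu(V)\ge r\theta(r)=m(r)$. If $\sigma<0$ on $V$, then for each size $\rho\le r/4$ the interval contains at least $r/(2\rho)-1\ge r/(4\rho)$ nodes. Each has mass $\rho(\theta(\rho)-\theta(\rho/2))$. Summation gives $\nu(V)\ge\frac r4\theta(r/8)$, and (18) follows.

By (17) and (18), $\nu$ gives positive mass to every open subinterval of $[0,8]$. By (11), $\kappa$ is continuous. Since $\kappa(0)=\dot B(0)=0$, the nose joins the tail with a continuous derivative. Thus $f\in\mathcal C^1(I)$.

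If $U$ has finitely many components, so do $[1,\infty]\setminus U$ and its continuous image $P$. Then $\Gamma$ is finite, say with $N$ points. Consider an open interval of length $l$ in $[0,8]$, and put $r=l/(10(N+1))$. Either at least half of the interval lies in $[3,8]$, or it contains a subinterval of $[0,3]\setminus\Gamma$ of length $5r$. In the second case, (18) applies to the middle fifth of that subinterval. In both cases the mass is at least $m(r/8)$. Hence (11) gives

$$
|\kappa(w_1)-\kappa(w_2)|\le80(N+1)\,\mu(|w_1-w_2|).
$$

Together with (12), this shows that $f\in\mathcal C^{1,\mu}(I)$.

*The weight realizes $U$.* If $\alpha\in U$, then $\sigma(C_\alpha)>0$ and $T(C_\alpha)=\infty$. Lemmas 4.1 and 2.2 give $\alpha\in E$. If $\alpha\in(1,\infty)\setminus U$, then $\alpha\le\bar\alpha$ and $\sigma(C_\alpha)\le0$. Thus $T(C_\alpha)\le M$, and Lemma 4.1 gives $\alpha\notin E_X$. ■

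Combining this with Corollary 2.1 and Theorem 3.2, we obtain the following

**COROLLARY 4.1** *The sets $E(\omega)$ arising from weights of class $\mathcal C^1$ are exactly the eligible sets. For a modulus $\mu$, the set $E(\omega)$ is an interval for all weights in $\mathcal C^{1,\mu}$ if and only if (1) holds.*

**REMARK 4.1** *These weights are themselves outputs of the inverse construction of Désidéri and Zolésio (2005, Theorem 5.1).* For $\alpha\in U$, the minimizer is of class $\mathcal C^2$ and its derivative has a single, simple zero. It is therefore admissible in their sense. It satisfies

$$
-\left(\frac{y'}{\sqrt{1+y'^2}}\right)'-\frac{\omega'}\omega\,\frac{y'}{\sqrt{1+y'^2}}=\frac p{\alpha\mathcal A}.
$$

This equation determines its right-hand side at the summit of the arc, and then $\omega'/\omega$ at all other points. Their construction thus returns $\alpha$ and $\omega/\omega(0)$.

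For example, take $U=(1,3)\cup(4,\infty)$ and a modulus equal to $t\log^3(1/t)$ near $0$. We obtain an admissible arc for which the construction returns the exponent $2$ and a weight lying in $\mathcal C^{1,\gamma}$ for every $\gamma<1$. For this weight and $3\le\alpha\le4$, the functional is strictly convex but has no minimizer in $X$. For every other $\alpha>1$ it has one of class $\mathcal C^2$.

## 5. Limits of a fixed modulus

The restriction on the components in the second part of Theorem 4.1 cannot simply be dropped.

**THEOREM 5.1** *For every modulus $\mu$, there is an eligible set that no weight of class $\mathcal C^{1,\mu}$ realizes.*

*Proof.* Choose $\frac12=\delta_0>\delta_1>\cdots>0$ with $2^n\mu(\delta_n)\to0$. Construct a Cantor set $Z\subset[2,3]$ as follows. At stage $n\ge1$, remove equal open intervals, of total length $\delta_{n-1}-\delta_n$, from the middles of the $2^{n-1}$ current intervals. Each of the $2^n$ resulting intervals has its ends in $Z$ and meets $Z$ in positive measure. Its part outside $Z$ has measure at most $\delta_n$.

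Suppose that $f\in\mathcal C^{1,\mu}$ realizes $(1,\infty)\setminus Z$. We shall prove that $Z$ meets one of these intervals in a null set, a contradiction. Note that $\|v_\alpha\|_{L^1}$ is bounded on $Z$, by (3).

*Step 1: reduction to a single jump of definite height.* Let $Z^\pm$ be the sets of $\alpha\in Z$ for which $\ell_\alpha$ touches $\pm f$. They are closed and cover $Z$.

They are also disjoint. Indeed, if $\ell_\alpha(s)=f(s)$ and $\ell_\alpha(s')=-f(s')$, then $s<s'$, and every element of $D$ satisfies

$$
C(s'-s)\le f(s)+f(s')=C_\alpha(s'-s).
$$

Thus $C_\alpha=C_1$, and $\ell_\beta=\ell_\alpha$ for all $\beta\in(1,\alpha)$. This contradicts $(1,2)\subset E$.

For $\alpha\in Z^+$, Lemma 2.3 gives $j_\alpha>0$. The contact point $s_\alpha$ is unique. Otherwise the right-hand side of (7), which has slope $-j_\alpha$ in $s$, would produce a whole interval of exponents in $Z$. By Lemma 3.1, $s_\alpha$ is interior, so

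$$
\dot f(s_\alpha)=-C_\alpha.\tag{19}
$$

On $Z^+$, the integral $\int v_\alpha^-$ is continuous, and $\int v_\alpha^+$ is lower semicontinuous by Fatou's lemma. The sets $\{\alpha\in Z^+:\ j_\alpha\ge1/k\}$ are therefore closed. Together with their counterparts in $Z^-$, they cover $Z$. By Baire's theorem, after a reflection if necessary, there are $\varepsilon>0$ and an interval of the construction whose intersection $Z'$ with $Z$ satisfies $Z'\subset Z^+$ and $j_\alpha\ge\varepsilon$ on $Z'$.

*Step 2: the contact point is a Lipschitz function of $\alpha$.* For $\alpha\in Z'$, put

$$
y_\alpha(w)=\int_{w_-}^wv_\alpha+j_\alpha\mathbf 1_{\{w>s_\alpha\}}.
$$

These functions are uniformly bounded and vanish at both ends of $I$. By (7),

$$
A_\alpha:=\int_Iy_\alpha\,dw=\frac{\Phi_\alpha}{(\alpha-1)C_\alpha}.\tag{20}
$$

Let $\alpha<\beta$ in $Z'$. Lemmas 2.1 and 2.3 give $C_\alpha>C_\beta$, so $s_\alpha\ne s_\beta$ by (19). The decreasing function $h=\ell_\alpha-\ell_\beta$ then satisfies $h(s_\alpha)>0>h(s_\beta)$. Hence $s_\alpha<s_\beta$, and

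$$
\|h\|_\infty\le|I|\,(C_\alpha-C_\beta).\tag{21}
$$

The measure $d(y_\alpha-y_\beta)$ has the sign of $h$ everywhere, and its total mass is zero. It follows that $y_\alpha\ge y_\beta$. Keeping only its two atoms, we also get

$$
(C_\alpha-C_\beta)(A_\alpha-A_\beta)=\int_Ih\,d(y_\alpha-y_\beta)\ge\varepsilon\,(C_\alpha-C_\beta)(s_\beta-s_\alpha).
$$

By (20) and Lemma 2.1, $(\alpha-1)A_\alpha$ is nondecreasing. Therefore

$$
\varepsilon\,(s_\beta-s_\alpha)\le A_\alpha-A_\beta\le\frac{\beta-\alpha}{\beta-1}\,A_\alpha .
$$

Thus $\alpha\mapsto s_\alpha$ is increasing and Lipschitz on $Z'$.

*Step 3: the compact set $S=\{s_\alpha:\ \alpha\in Z'\}$ is null.* By (19), $\dot f$ is monotone on $S$. If $|S|>0$, there is a density point $s_\alpha$ of $S$ at which the difference quotients of $\dot f|_S$ are bounded. For $\beta\in Z'$,

$$
0\le(f-\ell_\alpha)(s_\beta)\le|C_\alpha-C_\beta|\,|s_\beta-s_\alpha|=O\bigl((s_\beta-s_\alpha)^2\bigr).
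$$

At a density point, $\int_Sdw/|w-s_\alpha|=\infty$. This contradicts (3).

*Step 4: conclusion.* For a function $u$ on $Z'$, let $\Sigma_n(u)$ be the sum of $|u_\alpha-u_\beta|$ over the stage-$n$ intervals $[\alpha,\beta]$ with both ends in $Z'$. For large $n$, these intervals cover $Z'$.

Extend $s_\alpha$ affinely across the gaps of $Z'$. The extension is Lipschitz and maps $Z'$ onto a null set. Thus $s_\beta-s_\alpha=O(\delta_n)$ on each stage-$n$ interval. By (19) and the concavity of $\mu$,

$$
\Sigma_n(C)=O\bigl(2^n\mu(\delta_n)\bigr)\longrightarrow0 .
$$

Concavity of $\Phi$ gives $0\le\Phi_\beta-\Phi_\alpha\le\|v_\alpha\|_{L^1}\|h\|_\infty$. With (21), this shows that $\Sigma_n(\Phi)\to0$.

To treat $A$, fix $\eta>0$ and let $S_\eta$ be the $\eta$-neighborhood of $S$. By compactness, $f(w)-|\ell_\alpha(w)|$ has a positive lower bound for $\alpha\in Z'$ and $|w-s_\alpha|\ge\eta$. For large $n$, a point $w\notin S_\eta$ lies on the same side of $s_\alpha$ and of $s_\beta$, for every stage-$n$ interval $[\alpha,\beta]$. Integrating from the end of $I$ on that side and using (21), we get

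$$
y_\alpha(w)-y_\beta(w)\le M_\eta\,(C_\alpha-C_\beta),
$$

where $M_\eta$ is independent of $n$, of the interval and of $w$. On $S_\eta$, monotonicity in $\alpha$ bounds the sum of these differences by $2\sup_{Z'}\|y_\alpha\|_\infty$. Consequently

$$
\Sigma_n(A)\le M_\eta\,|I|\,\Sigma_n(C)+2\,|S_\eta|\,\sup_{Z'}\|y_\alpha\|_\infty .
$$

Letting $n\to\infty$ and then $\eta\to0$ gives $\Sigma_n(A)\to0$.

Finally, $\alpha=1+\Phi_\alpha/(C_\alpha A_\alpha)$ by (20), and $C_\alpha$ and $A_\alpha$ are bounded away from zero on $Z'$. The total length of the stage-$n$ intervals covering $Z'$ therefore tends to zero. This contradicts $|Z'|>0$. ■

## 6. Conclusions

The threshold property of the model holds throughout a class $\mathcal C^{1,\mu}$ exactly when (1) is satisfied. For $\mathcal C^1$ weights, the only constraints on the set of exponents with an optimal arc are that it be open and contain a half-line. When a weight is recovered from a target of low regularity, existence at the computed exponent therefore does not guarantee existence at a larger one, even in the strictly convex range.

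The weights obtained here come from a fixed point argument and are not explicit. Their optimal arcs are unimodal, and we do not claim that they are concave. For a given modulus violating (1), all eligible sets with finitely many components are realized and some eligible sets are not. An exact description of the realizable ones remains open.
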